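# Tameness of Shape Optimization in 2D Periodic Contact Problems with Friction and Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a periodic, homogeneous and isotropic elastic layer which is pressed against a rigid foundation by a load below the limit of gross sliding. The shape and the remaining data are real analytic and depend analytically on finitely many design variables from a compact set. The slip bound is either given, or depends on analytic averages of the slip and of the contact pressure. No smallness condition is imposed on this dependence. We prove that the number of stick, slip, contact and separation zones is bounded uniformly over all designs and all equilibria. We then show that the equilibria of the continuous problem form a finite-dimensional family which is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$. For a class of costs including the compliance and the peak contact pressure, the reduced cost is therefore piecewise analytic, has finitely many Clarke critical values and satisfies the Kurdyka–Łojasiewicz inequality.

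**Keywords** Shape optimization · Signorini problem · Given friction · Nonlocal friction · Free boundary · O-minimal structure

**Mathematics Subject Classifications (2020)** 49Q10 · 74M10 · 35R35 · 03C64

## 1 Introduction

Haslinger, Outrata and Pathó [12] studied the optimal design of a plane elastic body in unilateral contact, with given friction and a coefficient depending on the slip. They proved existence and approximation results for the continuous problem. The finer analysis of the control-to-state mapping was carried out for an algebraic model with a unique state.

For analytic data such an algebraic model has a strong finiteness property: it is described by finitely many analytic equations and inequalities. Its reduced cost is therefore *tame*, and tameness supplies the properties on which nonsmooth optimization relies. These are semismoothness [1], the Sard property and the Kurdyka–Łojasiewicz inequality [2]; see [11] for the role of semismoothness in implicit programming. All the resulting bounds depend on the mesh, however. In the continuous problem, zones of stick and of contact can appear, merge and possibly accumulate as the design varies. It is not even evident that a single state has finitely many zones.

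The present paper shows that the continuous problem is tame as well, for a periodic isotropic layer with analytic data and finitely many design variables. The layer is loaded by surface tractions which press it down and do not make it slide as a whole. We obtain

(i) a uniform bound on the number of zones, and

(ii) a finite-dimensional parametrization of all equilibria which is definable in $\mathbb R_{\mathrm{an,exp}}$.

The hypotheses concern the data only. Neither uniqueness nor any nondegeneracy of the states is assumed.

As in [12], the contact conditions on the curved boundary are written in Cartesian components, and this is essential for our proof. The setting differs from [12] in two main respects. Periodicity removes the corners of the body. Moreover, the coefficient of friction depends on an average of the slip, taken with an analytic kernel which may be arbitrarily concentrated. The pointwise law of [12] is covered only when the coefficient is constant. On the other hand, nonlocal Coulomb friction of Duvaut's type [9] is included.

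Finiteness of the contact set for analytic data goes back to Lewy [15] in the scalar case; see [5] for the related equilibrium measures and Kinderlehrer [14] for frictionless plane elasticity. In the scalar problem one continues the square of a holomorphic function by reflection. With friction there are two coupled free boundaries. We continue the product of two complex potentials and count the values of their quotient. The use of such a quotient for a prescribed pattern of zones originates with Galin [10]. Work on shape sensitivity for the continuous Tresca problem, such as [3], concerns directional derivatives. The closest definability result known to us is Kaiser's theorem [13] on the linear Dirichlet problem in a fixed plane domain. We know of none for an elastic contact problem.

Section 2 contains the setting and the main results. In Section 3 the state problem is written in complex form, and in Section 4 the zones are counted. Section 5 reduces the problem to finite dimensions. Definability is proved in Section 6.

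We use the following notation and terminology. We put $\mathbb T=\mathbb R/2\pi\mathbb Z$, identify $\mathbb R^2$ with $\mathbb C$, and write $B(z,r)$ for an open disc. For real $z$, its upper half is $B^+(z,r)$. A set is *subanalytic* (always in the global sense) if it is described by a first-order formula involving real polynomials and restrictions of real analytic functions to compact boxes. It is *definable* if the unrestricted exponential function is also allowed. These terms apply to functions through their graphs, with $\mathbb T$ represented by $[0,2\pi)$. The definable sets form the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$, which admits analytic cell decomposition [7, 8]. In particular, the members of a definable family of sets have a bounded number of connected components. Limits, derivatives and suprema of definable functions are definable. Integrals need not be.

## 2 Shape Optimization Problem: Setting and Main Results

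Let the design variable $\xi$ range over a nonempty compact subanalytic set $\Xi\subset\mathbb R^d$, for instance a polytope of Fourier coefficients. The body occupies
$$\Omega(\xi)=\{(x_1,x_2)\in\mathbb T\times\mathbb R\mid \alpha(\xi,x_1)<x_2<H\}.$$
Its lower boundary $\Gamma_c$ is supported by the foundation $\{x_2\le0\}$. Tractions $\mathbf P(\xi,\cdot)$ act on its upper boundary $\Gamma_P$, and there are no body forces. Functions on either boundary are regarded as functions of $x=x_1$. With the shear modulus normalized to $1/2$ and the other Lamé constant $\ell>-1/2$, we set
$$a(\mathbf u,\mathbf w)=\int_{\Omega(\xi)}\varepsilon(\mathbf u):\varepsilon(\mathbf w)+\ell\,\operatorname{div}\mathbf u\,\operatorname{div}\mathbf w,\qquad L(\mathbf w)=\int_{\Gamma_P}\mathbf P\cdot\mathbf w\,dx,$$
$$\mathbf K(\xi)=\{\mathbf w\in\mathbf H^1(\Omega(\xi))\mid w_2+\alpha\ge0\text{ on }\Gamma_c\}.$$

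For a continuous slip bound $G>0$, the problem with given friction is to find $\mathbf u\in\mathbf K(\xi)$ such that
$$a(\mathbf u,\mathbf w-\mathbf u)+\int_{\Gamma_c}G(|w_1|-|u_1|)\,dx\ge L(\mathbf w-\mathbf u)\qquad\forall\mathbf w\in\mathbf K(\xi).\tag{1}$$
The contact traction $\mathbf t$ is defined by $\langle\mathbf t,\mathbf w|_{\Gamma_c}\rangle=a(\mathbf u,\mathbf w)-L(\mathbf w)$. Both $\mathbf t$ and $G$ are measured per unit of $x$, so the arc length factor is included in them. Inequality (1) expresses the conditions
$$u_2+\alpha\ge0,\quad t_2\ge0,\quad (u_2+\alpha)t_2=0,\qquad |t_1|\le G,\quad t_1u_1=-G|u_1|\tag{2}$$
on $\Gamma_c$. The slip bound is linked to the solution by
$$G=\mathscr F(k*|u_1|)\,(g+\beta\,k*t_2),\tag{3}$$
where $*$ denotes convolution on $\mathbb T$. The case $\beta=0$ is given friction with a solution-dependent coefficient. The case $g=0$ is nonlocal Coulomb friction.

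The following assumptions are in force throughout the paper.

(A1) The functions $\alpha$, $g$, $\mathbf P$ are real analytic in a neighbourhood of $\Xi\times\mathbb T$, and $0\le\alpha<H$.

(A2) The function $\mathscr F$ is real analytic near $[0,\infty)$, with $0<\mathscr F_0\le\mathscr F\le\mathscr F_1$ for some constants $\mathscr F_0,\mathscr F_1$. The kernel $k>0$ is real analytic and $\int_{\mathbb T}k=1$. Further, $g\ge0$, $\beta\ge0$ is a constant, and $g+\beta>0$.

(A3) For every $\xi\in\Xi$ the resultant $\mathbf R=\int_{\mathbb T}\mathbf P\,dx$ satisfies
$$R_2<0,\qquad |R_1|<\mathscr F_0\Big(\int_{\mathbb T}g\,dx+\beta|R_2|\Big).$$

**Definition 1** A *state* is a pair $(\xi,\mathbf u)$ with $\xi\in\Xi$ which satisfies (1) and (3). The set of all states is denoted by $\mathscr G$. A point of $\Gamma_c$ is a *switching point* of a state if at this point
$$u_2+\alpha=t_2=0\qquad\text{or}\qquad u_1=0,\ |t_1|=G.$$

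Functions on different domains are compared after mapping $\overline{\Omega(\xi)}$ onto $\mathbb T\times[0,1]$, affinely in $x_2$.

**Theorem 1** *Let (A1)–(A3) hold. Every design has at least one state, and $\mathscr G$ is a compact subset of $\Xi\times\mathbf C^1$. There is a number $N$ such that no state has more than $N$ switching points.*

By continuity, on each arc free of switching points either $|t_1|<G$ throughout (stick) or $u_1\ne0$ throughout (slip). Likewise, either $t_2>0$ throughout (contact) or $u_2+\alpha>0$ throughout (separation).

Our main result is the following.

**Theorem 2** *Let (A1)–(A3) hold. There exist a definable set $\mathscr D\subset\mathbb R^n$ and a continuous surjection $p\mapsto(\xi_p,\mathbf u_p)$ of $\mathscr D$ onto $\mathscr G$ such that the mappings*
$$p\mapsto\xi_p,\qquad (p,\mathbf x)\mapsto\mathbf u_p(\mathbf x),\quad \mathbf x\in\overline{\Omega(\xi_p)},$$
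*are definable. In particular, the number of connected components of the set of states of a design is bounded uniformly on $\Xi$. If $\mathscr F$ is constant and $\beta=0$, the state $\mathbf u(\xi)$ is unique and $(\xi,\mathbf x)\mapsto\mathbf u(\xi)(\mathbf x)$ is definable.*

**Definition 2** A cost $I:\mathscr G\to\mathbb R$ is *admissible* if it is a continuous definable function of $\xi$ and of finitely many quantities of the following types:

(a) the integral of a real analytic function of $(\xi,\mathbf x,\mathbf u,\nabla\mathbf u)$ over $\Gamma_P$, or over a fixed strip $\mathbb T\times[H',H]$ with $H'>\max\alpha$;

(b) the integral over $\Gamma_c$ of a polynomial in $\mathbf t$ whose coefficients are real analytic in $(\xi,x)$;

(c) the maximum over $\Gamma_c$ or $\overline{\Omega(\xi)}$ of a continuous definable function of $(\xi,\mathbf x,\mathbf u,\nabla\mathbf u)$.

Examples are the compliance, the $L^2$ distance of the pressure from an analytic target, the peak pressure and the peak von Mises stress. We consider the problem
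$$\text{minimize } I(\xi,\mathbf u)\quad\text{subject to }(\xi,\mathbf u)\in\mathscr G.\tag{$\mathbb P$}$$
Its reduced cost is $\mathscr J(\xi)=\min\{I(\xi,\mathbf u)\mid(\xi,\mathbf u)\in\mathscr G\}$, extended by $+\infty$ outside $\Xi$. The Clarke subdifferential is denoted by $\bar\partial$.

**Theorem 3** *Let (A1)–(A3) hold and let $I$ be admissible. Then $(\mathbb P)$ has a solution, and $I$ takes only finitely many values at its local solutions. The function $\mathscr J$ is lower semicontinuous and definable. Moreover:*

(i) *$\Xi$ is a finite disjoint union of analytic manifolds on each of which $\mathscr J$ is analytic;*

(ii) *$\mathscr J$ takes finitely many values on $\{\xi\mid0\in\bar\partial\mathscr J(\xi)\}$;*

(iii) *for each $\bar\xi\in\Xi$ there are $\delta>0$ and an increasing $\phi\in C([0,\delta))\cap C^1((0,\delta))$ with $\phi(0)=0$ such that*
$$\phi'\big(\mathscr J(\xi)-\mathscr J(\bar\xi)\big)\operatorname{dist}\big(0,\bar\partial\mathscr J(\xi)\big)\ge1$$
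*whenever $|\xi-\bar\xi|<\delta$ and $0<\mathscr J(\xi)-\mathscr J(\bar\xi)<\delta$;*

(iv) *$\mathscr J$ is semismooth on every open set on which it is locally Lipschitz continuous.*

*Remark 1* Analyticity cannot be replaced by $C^\infty$ smoothness. Let $\mathscr F=1$ and $\beta=0$, and take a state with a stick arc, free of switching points, on which $t_1\neq0$. Any state with $R_1\ne0$ has one. On this arc, lower $g$ to a smooth majorant of $|t_1|$ which touches $|t_1|$ exactly on a Cantor set. The state does not change, and every point of the Cantor set becomes a switching point.

## 3 Complex Form of the State Problem

In this section, $C$ and $c$ denote positive constants independent of the state.

**Lemma 1** *Every design has a state, which is unique if $\mathscr F$ is constant and $\beta=0$. The states are bounded in $\mathbf H^2$. Their slip bounds satisfy $G\ge c$ on $\mathbb T$ and are uniformly bounded holomorphic functions in a fixed strip around the real axis.*

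*Proof* For any solution of (1), $t_2$ is a nonnegative measure and $\int\mathbf t=-\mathbf R$. By (A2) and (A3), the right-hand side of (3) therefore belongs to a set
$$\mathscr C=\Big\{G\in C(\mathbb T)\ \Big|\ c\le G\le C,\ \int G\ge|R_1|+c\Big\}.$$
Let $G\in\mathscr C$, and let $\mathbf w\in\mathbf K(\xi)$ have mean value $\mathbf m$. Put $e=a(\mathbf w,\mathbf w)^{1/2}$. Periodic rigid motions are translations, so Korn's inequality gives $\|\mathbf w-\mathbf m\|_{H^1}\le Ce$. The constraint then gives $m_2\ge-C(1+e)$. Hence
$$\int_{\Gamma_c}G|w_1|\,dx-L(\mathbf w)\ge c|\mathbf m|-C(1+e).$$
The convex energy associated with (1) is thus coercive, and solutions exist and are bounded in $\mathbf H^1$.

Two solutions of (1) differ by a translation and have the same traction. The translation vanishes, because $|t_1|<G$ on a set of positive measure, $\langle t_2,u_2+\alpha\rangle=0$ and $\langle t_2,1\rangle>0$. Consequently (1) and (3) define a continuous compact mapping of $\mathscr C$ into itself. Schauder's theorem yields a state. The assertion on $G$ follows from (3) and the $\mathbf H^1$ bound.

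Finally, flatten the domain and put $\mathbf v=\mathbf u+(0,\alpha)$. The constraint $v_2\ge0$ is invariant under horizontal translations. Test with the translates of $\mathbf v$ by $\pm s$ and add the two inequalities. The frictional terms sum to
$$\int\big(G(x+s)-2G(x)+G(x-s)\big)|v_1|\,dx=O(s^2).$$
The usual difference quotient argument therefore bounds $\partial_1\mathbf v$ in $\mathbf H^1$. The equations bound the remaining second derivative. □

Let $\kappa=(2\ell+3)/(2\ell+1)>1$, $u=u_1+iu_2$ and $t=t_1+it_2$. On the unrolled layer we have the Kolosov–Muskhelishvili representation [18]
$$u(\zeta)=\kappa\varphi(\zeta)-\zeta\overline{\varphi'(\zeta)}-\overline{\psi(\zeta)}$$
with holomorphic $\varphi,\psi$. Along a curve with the body on its left, $i$ times the traction is the derivative of $\varphi+\zeta\overline{\varphi'}+\overline\psi$.

Put $\omega(z)=z+i\alpha(\xi,z)$ and $\omega^*(z)=z-i\alpha(\xi,z)$. Fix $h>0$ so small that $\alpha$, $g$, $k$ and $\mathscr F(k*|u_1|)$ are holomorphic and uniformly bounded for $|\operatorname{Im}z|<4h$, and $\operatorname{Re}\omega'>1/2$ there. We may also assume that $\omega$ maps the upper half of this strip into the body. Set
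$$f=\varphi\circ\omega,\qquad \chi=\omega^*\,\varphi'\circ\omega+\psi\circ\omega,\qquad \mathbf Y=(f',\chi').$$
We consider these holomorphic functions on $S=\{0<\operatorname{Im}z<2h\}$. They satisfy
$$u(\omega(z))=\kappa f(z)-\overline{\chi(z)}-\big(\omega(z)-\omega(\bar z)\big)\overline{f'(z)/\omega'(z)}.\tag{4}$$

Conversely, $\mathbf Y$ is recovered from $u$ by
$$u_\zeta=\kappa\varphi'-\overline{\varphi'},\qquad f'=\omega'\varphi',\qquad \chi'=(\omega^*)'\varphi'-\omega'\,\overline{u_{\bar\zeta}}+\omega'(\omega^*-\overline\omega)\varphi''.\tag{5}$$
Hence $\mathbf Y$ is periodic and $\varphi'$ is bounded in $H^1$. Since $\omega^*-\overline\omega=O(\operatorname{Im}z)$, interior estimates show that the last term of (5) is bounded in $H^1$ and has zero trace on the real axis. Thus $\mathbf Y$ is bounded in $H^1(S)$, and on the real axis
$$u'=\kappa f'-\overline{\chi'},\qquad it=f'+\overline{\chi'}.\tag{6}$$

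For $\sigma\in\{-1,0,1\}$ define
$$\Phi=f'+i\,\frac{\alpha'+\sigma G}{\kappa+1},\qquad \Psi=\chi'+i\,\frac{\alpha'-\kappa\sigma G}{\kappa+1}.\tag{7}$$
With $v=u+i\alpha$ and $\lambda=t+\sigma G$, relations (6) become
$$v'=\kappa\Phi-\overline\Psi,\qquad i\lambda=\Phi+\overline\Psi.\tag{8}$$

**Lemma 2** *For some $\theta>0$, the functions $\mathbf Y$ are bounded in $C^{0,\theta}(\overline S)$ and the states are bounded in $\mathbf C^{1,\theta}$.*

*Proof* Take $\sigma=0$ and write $z=x+iy$. Extend $v'$ and $t$ into $S$ by $X=\kappa\Phi-\overline\Psi$ and $T=-i(\Phi+\overline\Psi)$. Their real and imaginary parts satisfy
$$dX_1\wedge dT_1+dX_2\wedge dT_2=2\big(\kappa|\Phi'|^2+|\Psi'|^2\big)\,dx\wedge dy.$$
Fix a real $x_0$ and put $\tilde T_1=T_1G(x_0)/G(x)$, $\tilde T_2=T_2$. Let $E(r)$ be the Dirichlet integral of $(X,\tilde T)$ over $B^+(x_0,r)$. As $T$ is bounded in $L^4$, for small $r$ we have
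$$E(r)\le C\sum_j\int_{B^+(x_0,r)}dX_j\wedge d\tilde T_j+Cr.\tag{9}$$

On the real axis, (2) implies
$$\big(\tilde T_j(x+s)-\tilde T_j(x)\big)\big(v_j(x+s)-v_j(x)\big)\le0.$$
Multiply by a smooth cut-off function $\eta\ge0$, divide by $s^2$ and integrate. Since $\tilde T_j$ and $v_j'$ belong to $H^{1/2}$, the limit $s\to0$ gives $\langle\tilde T_j',\eta X_j\rangle\le0$. By Stokes' formula this means $\int_Sd(\eta X_j)\wedge d\tilde T_j\le0$. Choosing radial cut-off functions, we get for almost every $r$
$$\int_{B^+(x_0,r)}dX_j\wedge d\tilde T_j\le\int_{C_r}X_j\,d\tilde T_j,\tag{10}$$
where $C_r$ is the upper half-circle, oriented counterclockwise.

Let $l$ be the length of the image of $C_r$ under $(X,\tilde T)$, so that $l^2\le\pi rE'(r)$. Suppose first that $l<2G(x_0)$. If $\tilde T_j$ has equal values at the two ends of $C_r$, we may subtract a constant from $X_j$ in the last integral. If the values differ, then at one end we have $|t_1|<G$ (for $j=1$) or $t_2>0$ (for $j=2$). For almost every $r$, $X_j=v_j'$ vanishes at that end. In both cases the right-hand side of (10) is at most $l^2$. If $l\ge2G(x_0)$, then $E(r)\le Cl^2$ simply because $E$ is bounded.

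Thus $E\le CrE'+Cr$ almost everywhere, and integration gives $E(r)\le Cr^{2\theta}$. The mean value inequality yields $|\Phi'|+|\Psi'|\le Cy^{\theta-1}$, which proves the first assertion. By (4), the second derivatives of $u\circ\omega$ are also $O(y^{\theta-1})$. Away from $\Gamma_c$ we use linear elliptic regularity. □

It follows that $\mathscr G$ is compact in $\Xi\times\mathbf C^1$. Moreover, $\mathbf Y$ and $G$ depend continuously on the state in the uniform norm on $\overline S$.

## 4 Number of Zones

From now on we fix a reference state, marked by the superscript $0$. A *nearby state* is a state in a sufficiently small neighbourhood of it.

Given $x_0\in\mathbb T$, choose $\sigma=\pm1$ with $\sigma t_1^0(x_0)<G^0(x_0)$. The same inequality holds on a fixed interval $J$ around $x_0$ for all nearby states. On $J$, conditions (2) read
$$\sigma v_1\ge0,\quad\sigma\lambda_1\ge0,\quad v_2\ge0,\quad\lambda_2\ge0,\qquad v_1\lambda_1=v_2\lambda_2=0.\tag{11}$$
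Since $v\in C^1$, we have $v_j'=0$ wherever $v_j=0$. By (8), every point of $J$ falls under at least one of the following cases:
$$\begin{array}{lll}
\text{slip, separation:}&\lambda=0,&\Psi=-\overline\Phi;\\
\text{stick, contact:}&v'=0,&\Psi=\kappa\overline\Phi;\\
\text{slip, contact:}&\lambda_1=v_2'=0,&\Phi,\Psi\in\mathbb R;\\
\text{stick, separation:}&v_1'=\lambda_2=0,&\Phi,\Psi\in i\mathbb R.
\end{array}\tag{12}$$
On an interval without switching points, one line of (12) holds throughout. The pair $(\Phi,\Psi)$ then continues across that interval by Schwarz reflection.

Introduce
$$Q=\Phi\Psi,\qquad\gamma=\Psi/\Phi.$$
In all four cases $Q$ is real. Hence $Q$ continues holomorphically across the whole of $J$. Put $\rho=1$ where $Q<0$ and $\rho=\kappa$ where $Q>0$. At the points of $J$ with $Q\ne0$ we then have
$$\gamma\in\mathbb R\setminus\{0\}\ \text{ or }\ |\gamma|=\rho,\qquad\text{and}\qquad \sigma\operatorname{Im}\gamma\ge0\ \text{ if }Q>0.\tag{13}$$
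The last inequality holds because $\gamma=-\kappa\overline\lambda/\lambda$ in the second case of (12).

At a switching point $v_j'=\lambda_j=0$ for some $j$. One of the first two cases of (12) then holds together with one of the last two. Therefore
$$Q=0\quad\text{or}\quad\gamma=\pm\rho\qquad\text{at every switching point in }J.\tag{14}$$

Assumption (A3) prevents these equalities from holding identically.

**Lemma 3** *For $\sigma=\pm1$, no nontrivial real linear combination of $\Phi$ and $\Psi$ vanishes identically.*

*Proof* By (A3), the real and the imaginary part of
$$\Lambda=\int_{\mathbb T}\lambda=\sigma\int_{\mathbb T} G-R_1-iR_2$$
are both nonzero. Since $\int_{\mathbb T}v'=0$, relations (8) give
$$(\kappa+1)\int_{\mathbb T}\Phi=i\Lambda,\qquad(\kappa+1)\int_{\mathbb T}\Psi=-i\kappa\overline\Lambda.$$
These two numbers are linearly independent over $\mathbb R$. □

The next proposition is the key to all three theorems.

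**Proposition 1** *For almost every sufficiently small $r>0$ there is $N$ with the following property. For every nearby state there is a set $\Sigma$ of at most $N$ points which contains $x_0$, as well as all switching points and all zeros of $Q$ in $B(x_0,2r)$. On $\overline{B^+(x_0,r)}\setminus\Sigma$ we have*
$$\Big|\frac{\Phi'}{\Phi}(z)\Big|+\Big|\frac{\Psi'}{\Psi}(z)\Big|\le\frac N{\operatorname{dist}(z,\Sigma)}.\tag{15}$$
*Along every segment in this set, the arguments of $\Phi$ and $\Psi$ change by at most $N$.*

*Proof* By Lemma 3, $Q^0\not\equiv0$. Take $r<h/6$ so small that $[x_0-4r,x_0+4r]\subset J$ and $Q^0\ne0$ for $0<|z-x_0|\le3r$. By Hurwitz's theorem, for nearby states $Q$ has a fixed number $n_0$ of zeros in $B(x_0,3r)$, counted with multiplicity. They all lie close to $x_0$.

By Lemma 3 again, the four functions $\Psi^0\pm\Phi^0$ and $\Psi^0\pm\kappa\Phi^0$ are not identically zero. They have countably many zeros in $S$, and their real zeros form a null set. For almost every $r$ we therefore have $\gamma^0\notin\{0,\infty,\pm1,\pm\kappa\}$ on the closed upper half-circle $C_{2r}$. For nearby states, $\gamma(C_{2r})$ stays at a positive distance from a fixed neighbourhood $\mathscr W$ of these six values in the Riemann sphere.

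*Step 1: values of $\gamma$.* Let $w\in\mathscr W$ be finite and nonreal, with $|w|\ne1,\kappa$. We claim that $\gamma$ takes the value $w$ at most $N_1$ times in $B^+(x_0,2r)$, where $N_1$ is independent of $w$ and of the state. Put
$$F=\begin{cases}Q-w\Phi^2=Q\,(1-w/\gamma),&|w|<1,\\ Q-\Psi^2/w=Q\,(1-\gamma/w),&|w|>1.\end{cases}$$
This function is holomorphic in the half-disc and continuous on its closure. On $C_{2r}$ these functions are uniformly equicontinuous and bounded away from zero. So the increment of $\arg F$ along $C_{2r}$ is bounded by a constant $C$.

Consider next a real interval on which $Q\ne0$. By (13), $F/Q$ avoids $(-\infty,0]$ there if $|w|<1$ or $|w|>\rho$. In the remaining case $1<|w|<\rho=\kappa$, write
$$F/Q=-(\gamma/w)(1-w/\gamma).$$
The last factor avoids $(-\infty,0]$, and $\gamma$ stays in a closed half-plane by (13). In all cases $\arg F$ changes by at most $3\pi$ along the interval.

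Finally, let $x$ be a real zero of $Q$. Let $\Delta(s)$ be the increment of $\arg F$ along $x+se^{i\vartheta}$, $0\le\vartheta\le\pi$. It is defined for all small $s>0$ outside a set which can accumulate only at $0$. The function
$$m(s)=\int_0^\pi\log|F(x+se^{i\vartheta})|\,d\vartheta$$
is continuous and bounded above, and $sm'(s)=\Delta(s)$ by the Cauchy–Riemann equations. Hence $\Delta(s)\ge-1$ for some arbitrarily small $s$, since otherwise $m(s)\to+\infty$ as $s\to0$.

Remove such half-discs around the real zeros of $Q$. Their arcs are traversed clockwise, so each contributes at most $1$ to the increment of $\arg F$. By the argument principle, $F$ has at most $(C+3\pi(n_0+1)+n_0)/2\pi$ zeros in the remaining domain. The removed half-discs are arbitrarily small, and the claim follows.

*Step 2: the set $\Sigma$.* Let $x\in B(x_0,2r)$ be real, with $Q(x)\ne0$ and $\gamma(x)=\pm\rho$. By (13), the function $Z=\gamma/\rho+\rho/\gamma$ is real on the axis near $x$, so it is holomorphic near $x$. It is nonconstant by Lemma 3, and $Z(x)=\pm2$. By openness and symmetry, for every small $\epsilon>0$ it takes one of the values $Z(x)\pm i\epsilon$ at a point of the upper half-plane close to $x$. At that point $\gamma$ is one of the sixteen solutions $w$ of
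$$w/\rho+\rho/w=\pm2\pm i\epsilon,\qquad\rho\in\{1,\kappa\}.$$
Step 1 applies to each of them. Using a common $\epsilon$ for any finite collection of such points $x$, we see that there are at most $16N_1$ of them.

Let $\Sigma$ consist of these points, the zeros of $Q$ in $B(x_0,2r)$, and $x_0$. By (14) it contains the switching points.

*Step 3: proof of (15).* Let $z\in\overline{B^+(x_0,r)}\setminus\Sigma$ and $\delta=\operatorname{dist}(z,\Sigma)\le r$. By (12), $\gamma$ continues to a holomorphic function without zeros in $B(z,\delta)$. Below the axis, its values arise by reflection in $\mathbb R$ or in a circle of radius $1$ or $\kappa$. By Step 1 there is a constant $C$ such that every nonreal $w$ with $|\log|w||>C$ is taken at most $2N_1$ times in $B(z,\delta)$.

A large disc contains many logarithms of one such $w$. So the radii of the discs contained in the image of $B(z,\delta)$ under $\log\gamma$ are uniformly bounded. Bloch's theorem now gives $|\gamma'(z)/\gamma(z)|\le C/\delta$. Factoring out the zeros of $Q$ gives the same bound for $Q'/Q$. Since $\Phi^2=Q/\gamma$ and $\Psi^2=Q\gamma$, we obtain (15).

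*Step 4: the arguments.* On a real interval disjoint from $\Sigma$, $\gamma$ is either real or confined to a half-circle. Hence $\arg\Phi$ changes there by at most $\pi/2$. Its oscillation on small half-circles around the real points of $\Sigma$ is bounded by (15). Its oscillation on $C_r$ is bounded because $\Phi$ is uniformly close to $\Phi^0\ne0$ there.

Let $z_j$ be the zeros of $\Phi$ in $B^+(x_0,r)$, repeated according to multiplicity. The function $\operatorname{Im}\log\big(\Phi/\prod_j(z-z_j)\big)$ is single-valued and harmonic. We have just shown that its oscillation on the boundary of the indented half-disc is uniformly bounded. By the maximum principle the same is true inside. Each factor $z-z_j$ changes its argument by at most $\pi$ along a segment. This proves the assertion for $\Phi$, and the proof for $\Psi$ is the same. □

*Proof (Theorem 1)* Existence and compactness were proved in Section 3. The bound on the number of switching points follows from Proposition 1 and the compactness of $\mathscr G\times\mathbb T$. □

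## 5 Finite-Dimensional Reduction

We now show that, away from the reference switching points, all nearby states belong to one finite-dimensional analytic family. The method is to exhibit them as fixed points of an analytic mapping with compact derivative, as in Douady's finiteness argument [6].

Let $z_1,\dots,z_m$ be the switching points of the reference state; there may be none. For each of them fix a sign $\sigma$ as in Section 4. Choose a common radius $r$ as in the proof of Proposition 1, such that the discs $\overline{B(z_j,3r)}$ are disjoint. Put
$$M=\{z\in\mathbb C/2\pi\mathbb Z\mid 0\le\operatorname{Im}z\le h\}\setminus\bigcup_jB(z_j,r).$$
As a state tends to the reference state, its switching points approach the set $\{z_j\}$. Thus, outside the discs $B(z_j,r/2)$, nearby states are in the same case of (12) as the reference state.

In $B^+(z_j,3r)$ consider the Wronskian $W=\Phi\Psi'-\Psi\Phi'$. On an interval without switching points it is imaginary in the first two cases of (12) and real in the last two. Define
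$$\Pi_j(z)=\prod_x(z-x)^{e_x},$$
where $x$ runs over the switching points near $z_j$. We take $e_x=3$ if the two intervals adjacent to $x$ belong to different pairs of cases, and $e_x=2$ otherwise.

The degree of $\Pi_j$ is bounded, and its parity is the same for all nearby states. After multiplication by an even power of $z-z_j$, we may assume that the degree is a fixed number $n_j$. Then $\Pi_j\to(z-z_j)^{n_j}$ as the state tends to the reference state.

Let $\sqrt{\Pi_j}$ be the branch in the upper half-plane which is positive for large real $z$. For a fixed $\iota\in\{1,i\}$, the function $A=\iota W\sqrt{\Pi_j}$ is real on the axis away from the switching points. It is bounded near them by (15). Hence $A$, like $Q$, continues holomorphically to $B(z_j,3r)$ by reflection. We arrive at
$$\frac{\Phi'}\Phi=\frac1{2Q}\Big(Q'-\frac A{\iota\sqrt{\Pi_j}}\Big),\qquad\frac{\Psi'}\Psi=\frac1{2Q}\Big(Q'+\frac A{\iota\sqrt{\Pi_j}}\Big).\tag{16}$$

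Fix a real point $x_*\in M$. To each nearby state we attach the vector
$$\mathbf y=\big(\xi,\ u(\omega(x_*)),\ \text{the coefficients of }\Pi_1,\dots,\Pi_m,\ \mathbf Y|_M\big).$$
It belongs to a real Banach space $\mathscr X=\mathbb R^{m'}\times C(M;\mathbb C^2)$, and $\mathbf y\to\mathbf y^0$ as the state tends to the reference state.

We call a Banach space valued quantity *determined* if for all nearby states it equals $\mathscr A(\mathbf y)$, where $\mathscr A$ is real analytic in a full neighbourhood of $\mathbf y^0$ in $\mathscr X$. A holomorphic function is *determined near* $z$ if it continues to a fixed disc around $z$ and is determined as a bounded holomorphic function on that disc. Local representations of this kind can be combined by a partition of unity, because they agree whenever $\mathbf y$ comes from a state.

**Lemma 4** *The slip bound $G$ is determined as a bounded holomorphic function on $\{|\operatorname{Im}z|<2h\}$. The pair $\mathbf Y$ is determined near every point of $M$.*

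*Proof* Divide $\mathbb T$ into finitely many fixed arcs, including the intervals $[z_j-r,z_j+r]$, so that (11) holds on each arc with a fixed sign $\sigma$. On such an arc
$$|u_1|=\sigma\operatorname{Re}(\kappa f-\chi),\qquad t_2=-\operatorname{Re}(f'+\chi').$$
For real $x$, take the real parts outside the integrals defining $(k*|u_1|)(x)$ and $(k*t_2)(x)$. The integrands are then holomorphic, so each interval $[z_j-r,z_j+r]$ can be replaced by the half-circle above it. The new contour lies in $M$. On it, $\kappa f-\chi$ is obtained from $\mathbf y$ by integration from $x_*$, up to an imaginary constant which does not affect the result.

Both convolutions are thus bounded real-linear functions of $\mathbf y$. They continue holomorphically in $x$ to the stated strip, with bounds in terms of $\|\mathbf y\|$. The first assertion follows from (3). By (7), it now makes no difference whether we consider $\mathbf Y$ or $(\Phi,\Psi)$. We distinguish four kinds of points $z\in M$.

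(a) If $z$ is an interior point, use the Cauchy integral over a small circle.

(b) Let $z$ be real and outside the closed discs $\overline{B(z_j,r)}$. The values of $(\Phi,\Psi)$ on the lower half of a small circle around $z$ follow from those on the upper half by a fixed reflection from (12). Then use the Cauchy integral.

(c) Let $|z-z_j|=r$. By (a) and (b), $Q$ and $A$ are determined on the closed upper half-circle of radius $2r$ around $z_j$. By reflection and the Cauchy formula, they are determined in $B(z_j,3r/2)$. Near $z$ the functions $Q^0$ and $\Pi_j^0$ do not vanish, so the right-hand sides of (16) are determined near $z$. Integrate them from $z$ and exponentiate. The initial values $\Phi(z),\Psi(z)$ are supplied by $\mathbf y$.

(d) Let $\operatorname{Im}z=h$. Consider the fixed curve $\Gamma^*=\omega^0(\{\operatorname{Im}z=h/2\})$ and the fixed domain $\Omega^*$ between $\Gamma^*$ and $\Gamma_P$. By (a), formula (4) and integration along fixed paths in $M$ starting at $x_*$, the trace $u|_{\Gamma^*}$ is determined in $C^1$. In $\Omega^*$ the displacement solves a fixed linear coercive problem with this Dirichlet datum and the traction $\mathbf P(\xi,\cdot)$. By elliptic estimates it is determined in $C^2$ on compact subsets of $\Omega^*\cup\Gamma_P$. Hence $\varphi'$ and $\psi'$ are determined near each point of $\Omega^*$. Composing with $\omega$, we find that $\mathbf Y$ is determined near $z$. □

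The potentials are determined near the points of $\Gamma_P$ as well. Indeed, with $\omega(z)=z+iH$ the traction condition there reads $f'+\overline{\chi'}=-i(P_1+iP_2)$, and the reflection argument of (b) applies.

Cover $M$ by finitely many discs from Lemma 4, and combine the corresponding representations of $\mathbf Y$ by a piecewise linear partition of unity. Keeping the finite-dimensional components of $\mathbf y$ unchanged, we obtain an analytic mapping $\mathscr T$ from a neighbourhood of $\mathbf y^0$ into $\mathscr X$. All nearby states satisfy
$$\mathbf y=\mathscr T(\mathbf y).\tag{17}$$

**Proposition 2** *There are a finite-dimensional closed ball $\mathscr B$ and a mapping $p\mapsto\mathbf y(p)\in\mathscr X$, analytic near $\mathscr B$, such that every nearby state has $\mathbf y=\mathbf y(p)$ for some $p\in\mathscr B$.*

*Proof* By Montel's theorem $D\mathscr T(\mathbf y^0)$ is compact, so $\mathrm{Id}-D\mathscr T(\mathbf y^0)$ is a Fredholm operator. Let $\mathscr E$ be a bounded projection onto its range. By the analytic implicit function theorem, the solutions of $\mathscr E(\mathbf y-\mathscr T(\mathbf y))=0$ near $\mathbf y^0$ form a finite-dimensional analytic manifold. It contains the solutions of (17). □

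We take $\mathscr B$ small enough for all the preceding representations to apply. Substituting $\mathbf y(p)$ in them, we obtain analytic functions $\xi_p$, $G_p(x)$, $Q_p(z)$, $A_p(z)$ and $\Pi_{j,p}(z)$. By (4), the displacement outside the sets $\omega(B^+(z_j,r))$ is given by finitely many functions analytic in $(p,\mathbf x)$. All these functions are subanalytic on the compact sets on which we use them.

## 6 Definability

It remains to recover the displacement in the half-discs, where switching points may collide. By (16) and (4), this requires two integrations with an exponentiation in between.

### 6.1 An Integration Lemma

We use the preparation theorem of Parusiński [19] and Lion and Rolin [16] in the following form. Let finitely many real subanalytic functions of $(p,s)$, $s\in\mathbb R$, be given. Their domain splits into finitely many subanalytic sets whose fibres over $p$ are points or open intervals. On a set with open fibres, each function has the form
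$$c(p)\,\tau^q\,U\big(b(p),\,c_1(p)\tau^{-1/n},\,c_2(p)\tau^{1/n}\big),\qquad\tau=|s-s_0(p)|>0.\tag{18}$$
Here $n\in\mathbb N$, $nq\in\mathbb Z$, the functions $c,c_1,c_2,s_0$ and the vector $b$ are subanalytic, and $s_0$ is common to all the given functions. The argument of $U$ is bounded, and $U$ is analytic and nonzero near the closure of its range.

Termwise integration of (18) goes back to [17]; see [4] for complex powers. The additional point here is that the bounds of Proposition 1 keep the result in $\mathbb R_{\mathrm{an,exp}}$.

**Lemma 5** *Let $D(p,s)$, $0\le s\le1$, be a complex-valued subanalytic function, and let $N>0$. There are definable functions $E_0(p)$ and $E_1(p)$ with the following property. Suppose that $F\in C^1([0,1];\mathbb C\setminus\{0\})$ satisfies $F'=D(p,\cdot)F$ and $F(0)=1$, and that*

(i) *$|D(p,s)|\le N/\operatorname{dist}(s,\Sigma)$ for some nonempty set $\Sigma\subset\mathbb C$ of at most $N$ points;*

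(ii) *the oscillation of a continuous argument of $F$ is at most $N$.*

*Then $F(1)=E_0(p)$ and $\int_0^1F\,ds=E_1(p)$.*

*Proof* Prepare $\operatorname{Re}D$ and $\operatorname{Im}D$ as in (18). It suffices to treat a compact subinterval $\tau_-\le\tau\le\tau_+$ of an open fibre, with its endpoints added to the parameters and $F$ normalized at one of them. Passing to limits and joining the boundedly many fibres preserve definability.

Let $K\ge2$ be a constant, to be chosen below in terms of the preparation only. Any subinterval $[\tau,\tau']$ contains a point at distance at least $(\tau'-\tau)/(2N+2)$ from $\Sigma$. Since $U$ is bounded away from zero, (i) gives
$$|c(p)|\,\tau^q(\tau'-\tau)\le C\qquad\text{if }\tau'\le K^2\tau.\tag{19}$$
We restrict the parameters to the subanalytic set on which (19) holds.

Suppose first that $\tau_+\le K^2\tau_-$. Substitute $\tau=\tau_-+\vartheta(\tau_+-\tau_-)$. By (18) and (19),
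$$D\,ds=V(b,\vartheta)\,d\vartheta,$$
where $b$ is a new bounded subanalytic vector of parameters. The function $V$ is analytic near the product of the closure of the range of $b$ with $[0,1]$. Both the ratio of the end values of $F$ and $\int F\,d\vartheta$ are analytic in $b$ near that closure. They are therefore subanalytic.

If $\tau_+>K^2\tau_-$, put $\tau_1=K\tau_-$ and $\tau_2=\tau_+/K$. The two end intervals have just been treated. On $[\tau_1,\tau_2]$ put
$$\eta_1=(\tau_1/\tau)^{1/n},\qquad\eta_2=(\tau/\tau_2)^{1/n},\qquad\epsilon=\eta_1\eta_2=(\tau_1/\tau_2)^{1/n}.$$
The last two arguments of $U$ equal $\eta_1$ and $\eta_2$ multiplied by parameters of size $O(K^{-1/n})$. By (19), $c\tau^{q+1}$ is a bounded parameter times a nonnegative integer power of $\eta_1$ or $\eta_2$. Hence, for $K$ large,
$$D\,ds=\sum_{j,l\ge0}V_{jl}(b)\,\eta_1^j\eta_2^l\,\frac{d\tau}\tau.$$
Here $b$ is again bounded and subanalytic. The series converges for $|\eta_1|,|\eta_2|\le2$, uniformly in a complex neighbourhood of the closure of the range of $b$.

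Integrating termwise, we find that $F$ is a constant multiple of
$$(\tau/\tau_2)^\nu\exp\Big(\sum_{j\ne l}\frac{nV_{jl}}{l-j}\,\eta_1^j\eta_2^l\Big)=(\tau/\tau_2)^\nu\sum_{j,l\ge0}\tilde V_{jl}(b)\,\eta_1^j\eta_2^l,\qquad\nu=\sum_jV_{jj}\epsilon^j.$$
The exponent $\nu$ is bounded and subanalytic, and the sum in the exponential is bounded. By (ii), $|\operatorname{Im}\nu|\log(\tau_2/\tau_1)\le C$. On the definable set where this inequality holds, $(\tau_1/\tau_2)^\nu$ is definable, because sine and cosine are needed on a bounded interval only. This settles the ratio of the end values.

For the integral we use
$$\int_{\tau_1}^{\tau_2}(\tau/\tau_2)^\nu\eta_1^j\eta_2^l\,d\tau=\tau_2\,\frac{\epsilon^j-\epsilon^l(\tau_1/\tau_2)^{\nu+1}}{\nu+1+(l-j)/n}.\tag{20}$$
If the denominator vanishes, the value is $\tau_2\epsilon^j\log(\tau_2/\tau_1)$. For $|l-j|>n(\sup|\nu|+2)$ the denominators have modulus at least one. These terms contribute
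$$\tau_2\big(S_1-(\tau_1/\tau_2)^{\nu+1}S_2\big),$$
where $S_1,S_2$ are analytic in $(b,\nu,\epsilon)$ near the closure of its range. Each of the finitely many remaining values of $l-j$ contributes an analytic function of $(b,\epsilon)$ times a single integral (20) with $\min(j,l)=0$. All these expressions are definable. □

### 6.2 Proofs of the Main Results

*Proof (Theorem 2)* We keep the notation of Section 5. With $Q_p$, $A_p$ and $\Pi_{j,p}$ inserted, the right-hand sides of (16) are subanalytic functions of $(p,z)\in\mathscr B\times\overline{B^+(z_j,r)}$. We set them equal to zero if a denominator vanishes or if $\Pi_{j,p}$ has a nonreal root.

Let $p$ correspond to a nearby state. Let $z\in B^+(z_j,r)$ be such that the segment from $z_j+ir$ to $z$ contains no zero of $Q_p$. By Proposition 1, Lemma 5 applies to $\Phi$ and $\Psi$ along this segment, with parameters $(p,z)$. It expresses their values and their primitives at $z$ by definable functions of $(p,z)$. Such points $z$ are dense, so limits extend the expressions to the closed half-disc.

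Now use (7) and (4) in the half-discs, and the subanalytic representation from Section 5 elsewhere. We obtain a definable function $\mathbf u_p(\mathbf x)$, $p\in\mathscr B$, which we set equal to zero wherever a formula is undefined. Every nearby state equals $(\xi_p,\mathbf u_p)$ for some $p$.

We must still discard the parameters which do not give states. Let $\mathscr D_0$ be the set of all $p\in\mathscr B$ satisfying the following conditions.

1. The design $\xi_p$ belongs to $\Xi$, and $\mathbf y(p)$ satisfies (17).
2. The function $\mathbf u_p$ is $C^1$ up to the boundary and $C^2$ inside. It satisfies the Lamé system, the traction condition on $\Gamma_P$, and (2) with $G=G_p$.
3. Its value at $\omega(x_*)$, and the pair $\mathbf Y|_M$ computed from it by (5), agree with the corresponding components of $\mathscr T(\mathbf y(p))$.
4. On each arc from the proof of Lemma 4, $\sigma u_{p,1}\ge0$.
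5. The pair $(\xi_p,\mathbf u_p)$ lies in a fixed small ball around the reference state in $\mathbb R^d\times\mathbf C^1$.

Equation (17) amounts to one analytic equation in $p$, namely the vanishing of the squared $L^2(M)$ norm of the difference of its two sides. The other conditions are first-order statements about definable functions. Hence $\mathscr D_0$ is definable. It contains the parameters of all states close enough to the reference state.

Conversely, let $p\in\mathscr D_0$. By condition 2, $\mathbf u_p$ solves (1) with the bound $G_p$. Since $\mathbf u_p\in\mathbf C^1$, formula (5) shows that its pair $\mathbf Y$ is continuous up to the real axis. By conditions 1, 3 and 4, the contour integrals of Lemma 4, evaluated at $\mathbf y(p)$, are the true convolutions $k*|u_{p,1}|$ and $k*t_{p,2}$. Thus (3) holds, and $(\xi_p,\mathbf u_p)\in\mathscr G$.

The mapping $\mathscr D_0\to\mathscr G$ is continuous. Indeed, let $p_l\to p$ in $\mathscr D_0$. Every cluster point of the corresponding states in the compact set $\mathscr G$ has the same $\xi$, $u(\omega(x_*))$ and $\mathbf Y|_M$ as $(\xi_p,\mathbf u_p)$. By (4) and analyticity inside the body, it equals $(\xi_p,\mathbf u_p)$.

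Finitely many neighbourhoods of reference states cover $\mathscr G$. We take for $\mathscr D$ the disjoint union of the corresponding sets $\mathscr D_0$. The fibres $\{p\in\mathscr D\mid\xi_p=\xi\}$ have a bounded number of connected components, and so do their continuous images. The last assertion follows from the uniqueness in Lemma 1. □

*Proof (Theorem 3)* We first check that $p\mapsto I(\xi_p,\mathbf u_p)$ is definable. For quantities of type (c) this follows from Theorem 2. For type (a), choose $h$ so small that the domains of integration lie in $\Omega^*\cup\Gamma_P$. The integrals are then determined, and hence analytic in $p$.

For type (b), the part of the integral outside the intervals $(z_j-r,z_j+r)$ is also determined. Inside such an interval, (8) turns the integrand into a linear combination, with constant coefficients, of functions
$$w(p,x)\,\Phi^{e_1}\,\overline\Phi{}^{\,e_2}\,\Psi^{e_3}\,\overline\Psi{}^{\,e_4},$$
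where $w$ is real analytic. We may assume $w>0$, by writing it as a difference of positive functions. The logarithmic derivative of such a product is subanalytic by (16). By Proposition 1, Lemma 5 applies on every compact interval disjoint from $\Sigma$. The finite set $\Sigma$ depends definably on $p$, so taking limits and summing gives a definable integral.

The cost $I$ is continuous and $\mathscr G$ is compact. Hence $(\mathbb P)$ has a solution and $\mathscr J$ is lower semicontinuous. It is definable as the infimum of a definable family.

Every local solution of $(\mathbb P)$ lifts to a local minimizer of $p\mapsto I(\xi_p,\mathbf u_p)$ on $\mathscr D$. Each local minimum value is the infimum over the intersection of $\mathscr D$ with a rational ball. These values thus form a countable definable subset of $\mathbb R$, which is finite.

Assertion (i) is analytic cell decomposition [7, 8]. Assertions (ii) and (iii) hold for every lower semicontinuous definable function by [2]. Assertion (iv) holds for every locally Lipschitz definable function by [1]. □

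## 7 Conclusion

For a periodic isotropic layer with analytic data, pressed against the foundation and loaded below gross sliding, the continuous contact problem has the finiteness properties familiar from algebraic models. This holds for given friction and for the nonlocal solution-dependent laws (3), without assuming uniqueness of the state. Results of nonsmooth optimization which require a definable objective can thus be applied to the undiscretized problem, once their other hypotheses are verified.

The bounds come from compactness and are not explicit. Two cases from [12] remain open. One is a body whose contact boundary ends at corners. The other is a nonconstant pointwise coefficient $\mathscr F(|u_1|)$. There the slip bound is in general not analytic at the switching points, so the continuation of $Q$ is no longer available.
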